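\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\cvd{\hfill $\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\CC{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hom}{Hom}

\title{\bf\large The Polynomial Separation Degree of a Commutative Group\\ Is Linear in Its Discrete Rank}
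\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Disjoint convex sets in a commutative group $X$ need not be separable by an additive function, even when $X=\Z^2$. We determine, up to an absolute constant and for every $X$, the degree of the polynomials that are needed instead. Let $\delta(X)$ be the supremum of those $d$ for which $\Z^d$ is a convex subgroup of $X$ modulo torsion. The least degree that strictly separates any two finite sets with disjoint convex hulls in $X$ lies between $\delta(X)$ and $c\,\delta(X)+3$, where $c$ is an absolute constant. For $\Z^d$ it is therefore of exact order $d$. If $X$ has finite rank, the same degree gives proper separation of arbitrary nonempty disjoint convex sets. The proof rests on a reweighting theorem: if $\delta(X)$ is finite, every finitely supported measure on $X$ can be multiplied by a sum of squares of degree $O(\delta(X)+1)$ so that its barycentre becomes a point of $X$. As an application, rational multipliers of that degree close the Lagrangian duality gap of convex problems with closed cone constraints over finite convex subsets of $X$.

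\section{Introduction}

Separation is the step by which convexity produces multipliers, optimality conditions and duality. Borwein and Giladi \cite{BG18} introduced convexity in commutative groups, where additive functions take the place of linear ones. Li and Mastroeni \cite{LM26} recently proved that a convex set with nonempty pseudo relative core can be properly separated from any point outside it. For two convex sets $C$ and $D$, their theorems require that $C-D$ be convex or that the group be divisible. Some such assumption is unavoidable: the subsets $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ of $\Z^2$ are convex and disjoint, but no nonzero additive function separates them. The same phenomenon causes the duality gap in integer programming.

One response is to keep additive functions and restrict the sets, as in the work of Danilov and Koshevoy \cite{DK04} and of Kashimura, Numata and Takemura \cite{KNT13}. Here we keep all convex sets and all commutative groups, and we allow polynomials in additive functions. The question is which degree is needed. General bounds for polynomial separation in $\R^d$, such as that of \cite{KLLMN}, depend on the size of the sets relative to their distance, so they are not uniform on $\Z^d$. The Lasserre hierarchy \cite{Las02} gives certificates of degree $O(d)$ for $d$ binary variables, because every function on $\{0,1\}^d$ is a polynomial of degree at most $d$. This reason is not available for general integer variables. For those, Baes, Oertel and Weismantel \cite{BOW16} obtained certificates of another kind, namely lattice-free polyhedra.

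We show that the answer is governed by one invariant of the group $X$, its discrete rank $\delta(X)$ (Definition \ref{def:rank}). With $c$ an absolute constant, the results are as follows.
\begin{itemize}
\item The least degree that strictly separates any two finite subsets of $X$ with disjoint convex hulls lies between $\delta(X)$ and $c\,\delta(X)+3$ (Theorem \ref{thm:main}). Thus a uniform bound exists exactly when $\delta(X)<\infty$. It has exact order $d$ for $\Z^d$, and for $\Z^d\times\R^n$ uniformly in $n$. If $X$ has finite rank, the upper bound also gives proper separation of arbitrary nonempty disjoint convex sets, with no assumption on cores or on $C-D$ (Theorem \ref{thm:proper}).

\item If $\delta(X)<\infty$, every finitely supported measure on $X$ can be reweighted by a sum of squares of degree at most $c\,\delta(X)+2$ so that its barycentre lies in $X$ (Theorem \ref{thm:bary}).

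\item If $\delta(X)<\infty$, multipliers that are ratios of such sums of squares give a necessary and sufficient optimality condition for convex problems with closed cone constraints. On a finite convex ground set they leave no duality gap. For $\Z^d$ the order of the degree is again optimal (Theorem \ref{thm:dual} and Example \ref{ex:gap}).
\end{itemize}

The lower bounds come from the classical parity example \cite{MP69}, and the work lies in the upper bounds. A natural tool for them would be the subspace flatness theorem of Reis and Rothvoss \cite{RR23}, recently obtained in optimal order by Wang and Xue \cite{WX26} among others. That theorem has a logarithmic factor which cannot be removed, and we do not use it. We do share with \cite{WX26} and \cite{IP26} the idea of deriving lattice coverings from Laurent polynomials that vanish to high order. The new steps are to degenerate spaces of such polynomials under the torus action (Propositions \ref{pro:sym} and \ref{pro:face}), and to apply the resulting coverings to sets of barycentres (Theorem \ref{thm:body}).

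Section 2 fixes the notation. Section 3 constructs lattice coverings, and section 4 proves the reweighting theorem. Sections 5 and 6 deduce the results on separation and on optimization.

\section{Basic concepts and notations}

Throughout, $X$ is a commutative group and $\N$ is the set of positive integers.

\begin{definition}{\rm (Convex set and convex function) \cite{BG18}} A set $C\subseteq X$ is convex if $nx=\sum n_ix_i$, with $x\in X$, $x_i\in C$, $n_i\in\N$ and $n=\sum n_i$, implies $x\in C$. A function $f:C\to\R$ on a convex set is convex if the same relations imply $nf(x)\le\sum n_if(x_i)$. It is concave if $-f$ is convex.
\end{definition}

We write $\conv$ for the convex hull in $X$, and $\co$ for the usual convex hull in a real vector space. Let $\iota:X\to X\otimes\R$ be the natural map; its kernel is the torsion subgroup. Additive functions $X\to\R$ correspond to linear functions on $X\otimes\R$. In particular, they extend from subgroups. The rank of $X$ is $\dim(X\otimes\R)$.

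\begin{lemma}\label{lem:jensen} Let $S\subseteq X$ be finite, and let $z\in X$ satisfy $\iota z=\sum_{x\in S}t_x\,\iota x$, where $t_x\ge0$ and $\sum t_x=1$. Then $z\in\conv S$, and $f(z)\le\sum t_xf(x)$ for every convex $f:\conv S\to\R$.
\end{lemma}
\pf The possible vectors $(t_x)$ form a rational polytope, so by density we may assume that the $t_x$ are rational. Clearing denominators and multiplying by the order of a torsion element gives $nz=\sum nt_x\,x$ in $X$, with $n\in\N$ and all $nt_x$ integers. Both claims follow. \cvd

\begin{definition}{\rm (Polynomial and sum of squares)} A polynomial of degree at most $k$ on $X$ is a function $P(a_1,\dots,a_n)$, where the $a_i:X\to\R$ are additive and $P$ is an ordinary polynomial of degree at most $k$. Coefficients are real unless stated otherwise. We denote by $\Sigma_k$ the cone of finite sums of squares of polynomials of degree at most $k$, on a group or on a real vector space.
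\end{definition}

\begin{definition}{\rm (Separation degree)} The number $\sep(X)$ is the least $k$ with the following property: whenever $A,B\subseteq X$ are finite and $\conv A\cap\conv B=\emptyset$, some polynomial of degree at most $k$ is positive on $A$ and negative on $B$. If there is no such $k$, then $\sep(X):=\infty$.
\end{definition}

A subgroup $H$ of a torsion-free group is convex if and only if it is pure, that is, $nx\in H$ with $n\in\N$ implies $x\in H$.

\begin{definition}\label{def:rank}{\rm (Discrete rank)} The number $\delta(X)$ is the supremum of all $d$ such that $\iota X$ has a convex subgroup isomorphic to $\Z^d$.
\end{definition}

\begin{remark}\label{rem:rank} The discrete rank is at most the rank. It is also at most $\dim_{\mathbb F_p}(\iota X/p\,\iota X)$ for every prime $p$, because $H/pH$ embeds in this quotient when $H$ is pure. Hence $\delta(\Z^d\times X')=d$ whenever $X'$ is semidivisible, that is, $pX'=X'$ for some prime $p$.
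\end{remark}

\begin{lemma}\label{lem:split} A torsion-free commutative group $H$ of finite rank can be written as $\Z^r\oplus H^0$ with $\Hom(H^0,\Z)=0$. The group $H^0$ is dense in $H^0\otimes\R$.
\end{lemma}
\pf A nonzero homomorphism to $\Z$ splits off a summand $\Z$ and lowers the rank, which gives the decomposition. On a subgroup of $\R^n$ that is not dense, some nonzero linear function takes only integer values. Since $H^0$ spans $H^0\otimes\R$, it must be dense. \cvd

A subspace $V\subseteq\R^d$ is rational if it is spanned by $V\cap\Z^d$. We equip $V$ with this lattice, and $\R^d/V$ with the image of $\Z^d$.

\begin{definition}{\rm (Covering)} A set $K\subseteq\R^d$ covers a rational subspace $V$ if $((K-x)\cap V)+(V\cap\Z^d)=V$ for some $x\in\R^d$.
\end{definition}

This property passes to translates and to supersets of $K$. A set covers $\R^d$ exactly when each of its translates contains a lattice point.

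\begin{lemma}\label{lem:comp} Let $V\subseteq V'$ be rational subspaces. If $K$ covers $V$ and the image of $K'$ in $\R^d/V$ covers $V'/V$, then $K+K'$ covers $V'$.
\end{lemma}
\pf After translating $K$ and $K'$, we have $V'=(K'\cap V')+(V'\cap\Z^d)+V$ and $V=(K\cap V)+(V\cap\Z^d)$. Substitute the second identity in the first. \cvd

\section{Laurent polynomials and lattice coverings}

Let $\TT^r:=(\CC\setminus\{0\})^r$, with unit element $\one$. For a Laurent polynomial $f=\sum f_xz^x\neq0$, let $N(f):=\co\{x:f_x\ne0\}$ be its Newton polytope.

\begin{definition}{\rm (Log canonical threshold)} Let $\mathfrak a=(f_1,\dots,f_n)$ be an ideal of holomorphic functions near a point $w$ of a complex manifold. Then $\lct_w(\mathfrak a)$ is the supremum of all $\gamma\ge0$ such that $(\sum|f_i|^2)^{-\gamma}$ is integrable near $w$. The zero ideal has threshold $0$.
\end{definition}

We use the following known results. In (F2)--(F4), the $f_i$ are Laurent polynomials on $\TT^r$.
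\begin{itemize}
\item[(F1)] \cite[1.4]{DK01} The threshold increases with the ideal and is unchanged by adding unused variables. It is finite exactly when all $f_i$ vanish at $w$. In dimension $r$, it is at most $r/b$ if all $f_i$ vanish at $w$ to order at least $b\ge1$.

\item[(F2)] \cite[Proposition 1.7]{DK01} Let $\mathfrak a\ne0$ vanish at $w$. On a log resolution of $\mathfrak a$ there is a prime divisor $E$, with $w$ in its image, such that $\lct_w(\mathfrak a)=A/\nu$. Here $A-1$ is the order of the Jacobian along $E$, and $\nu$ is the least order of an $f_i$ along $E$. Moreover, $\lct_z(\mathfrak a)\le A/\nu$ at every point $z$ of the image of $E$.

\item[(F3)] \cite[Section 9.5.D]{Laz04} If the coefficients of the $f_i$ are regular functions on a smooth variety, then the set of parameters where $\lct_\one(\mathfrak a)\le\gamma$ is Zariski closed.

\item[(F4)] \cite[Corollary 2]{JM08} If all $f_i\ne0$ and $0<\gamma<\lct_w(\mathfrak a)$, then $\prod|f_i|^{-2\lambda_i}$ is integrable near $w$ for some $\lambda_i\ge0$ with $\sum\lambda_i=\gamma$. This follows from the summation formula $\mathcal J(\mathfrak a^\gamma)=\sum_{\lambda}\mathcal J(f_1^{\lambda_1}\cdots f_n^{\lambda_n})$ for multiplier ideals.

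\item[(F5)] \cite{Hor65} Let $\psi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function on a pseudoconvex domain in $\CC^r$. Let $v$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form with $\int|v|^2e^{-\psi}<\infty$. Then $\bar\partial u=v$ has a solution with $\int|u|^2e^{-\psi}<\infty$.
\end{itemize}

The next lemma applies on the torus the standard construction of holomorphic sections from an isolated singularity; see \cite{AS95,Laz04}.

\begin{lemma}\label{lem:cover} Let $r\ge1$, and let $\mathfrak a$ be generated by nonzero Laurent polynomials $f_1,\dots,f_n$. Assume that $\{z\in\TT^r:\lct_z(\mathfrak a)\le\gamma\}$ has an isolated point $w$. Then $\gamma\sum t_iN(f_i)$ covers $\R^r$ for some $t_i\ge0$ with $\sum t_i=1$.
\end{lemma}
\pf Decreasing $\gamma$, we may assume that $\gamma=\lct_w(\mathfrak a)=A/\nu$ as in (F2). The image of $E$ is connected, so it equals $\{w\}$. Fix a small $\eta>0$. By (F4), there are $\lambda_i\ge0$ with sum $\gamma-\eta/\nu$ such that $\prod|f_i|^{-2\lambda_i}$ is integrable on a neighbourhood $\Omega$ of $w$. For $y\in\R^r$, define on $\TT^r$
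\[
\psi:=\sum_i\lambda_i\log|f_i|^2+\eta\log|z-w|^2+\eta\log(1+|z|^2)+\sum_l(y_l+1)\log|z_l|^2 .
\]
The function $|z-w|^\eta\prod|f_i|^{\lambda_i}$ has order at least $\eta+(\gamma-\eta/\nu)\nu=A$ along $E$. Changing variables near a general point of $E$, we see that $e^{-\psi}$ is not integrable near $w$.

Let $\beta$ be smooth, compactly supported in $\Omega$ and equal to $1$ near $w$. By (F5), there is $u$ with $\bar\partial u=\bar\partial\beta$ and $\int|u|^2e^{-\psi}<\infty$. Then $g:=\beta-u$ is holomorphic on $\TT^r$. Non-integrability forces $u(w)=0$, so $g(w)=1$.

Put $\Delta:=\co\{0,e_1,\dots,e_r\}$ and $R:=y+\sum\lambda_iN(f_i)+2\eta\Delta$, and let $h_R$ be the support function of $R$. Write $z_l=e^{s_l+\mathrm i\vartheta_l}$. Then $\psi\le2h_R(s)+2\sum s_l+O(1)$, and Lebesgue measure is $e^{2\sum s_l}ds\,d\vartheta$. Hence $\int|g|^2e^{-2h_R(s)}ds\,d\vartheta<\infty$. Let $x\in\Z^r$ be an exponent that occurs in the Laurent series of $g$. Parseval's identity gives
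\[
\int_{\R^r}e^{2\langle x,s\rangle-2h_R(s)}\,ds<\infty ,
\]
which implies $x\in R$. Since $y$ is arbitrary, $\sum\lambda_iN(f_i)+2\eta\Delta$ covers $\R^r$. Let $\eta\to0$ along a sequence for which the $\lambda_i$ converge. By compactness, every translate of the limit set contains a lattice point. \cvd

Isolated points will be produced by degeneration. For $\theta\in\Z^r$, write $t^\theta:=(t^{\theta_1},\dots,t^{\theta_r})$.

\begin{lemma}\label{lem:degen} Let $\TT^r$ act on a projective space through an algebraic linear representation. Let $Z$ be Zariski closed and $y\in Z$. Then there are $w\in\TT^r$ and $\theta\in\Z^r$ such that $y':=w\cdot\lim_{t\to\infty}t^\theta\cdot y$ lies in $Z$ and has the following property. If $\mathbb H$ is the identity component of the stabilizer of $y'$, then $t^\theta\in\mathbb H$ for all $t$, and $\{z:z\cdot y'\in Z\}$ is a finite union of cosets of $\mathbb H$.
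\end{lemma}
\pf Every point in the closure of $\TT^r\cdot y$ has the stated form \cite[Chapter 5]{GKZ}, and such a point is fixed by $t^\theta$. Among those in $Z$, choose $y'$ whose orbit $O$ has least dimension. The boundary of $O$ consists of orbits of smaller dimension, so $Z\cap O=Z\cap\overline O$. This set is projective, and it is closed in the affine variety $O$. It is therefore finite. \cvd

We say that a subspace $U$ is \emph{resolved in degree $l$} on a set $A$ if the indicator function of each coset of $U$ agrees on $A$ with a polynomial of degree at most $l$.

\begin{proposition}\label{pro:sym} Let $Q_1,\dots,Q_n\subseteq\R^j$ be nonempty compact convex sets with $Q_i=-Q_i$, and let $j,b\in\N$. There is a rational subspace $U$ such that:
\begin{itemize}
\item[\rm(i)] $U$ is resolved in degree $2b$ on each $Q_i\cap\Z^j$;
\item[\rm(ii)] $\frac{2j}{b}\sum t_i(Q_i\cap U)$ covers $U$ for some $t_i\ge0$ with $\sum t_i=1$.
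\end{itemize}
\end{proposition}
\pf Let $A_i:=Q_i\cap\Z^j$, and let $\mathcal P_i\subseteq\CC^{A_i}$ consist of the restrictions of complex polynomials of degree less than $b$. Let $\mathcal V_i$ be its annihilator under the pairing $\sum_xf_xp(x)$. We identify $f\in\CC^{A_i}$ with $\sum f_xz^x$. Expanding $\sum f_xe^{\langle\xi,x\rangle}$ in powers of $\xi$ shows that each $f\in\mathcal V_i$ vanishes at $\one$ to order at least $b$.

The torus $\TT^j$ acts by $(z\cdot f)_x=z^xf_x$. It thus acts on the product of Grassmannians containing $(\mathcal V_1,\dots,\mathcal V_n)$, which we embed by Pl\"ucker and Segre coordinates. A point $\mathcal W=(\mathcal W_i)$ of this product generates an ideal of Laurent polynomials, and $\lct_\one(z\cdot\mathcal W)=\lct_z(\mathcal W)$. The set $Z:=\{\mathcal W:\lct_\one(\mathcal W)\le j/b\}$ is closed by (F3) and contains $(\mathcal V_i)$ by (F1). Lemma \ref{lem:degen} gives a subtorus $\mathbb H$ and a point $\mathcal W\in Z$ with $\mathcal W_i=w\cdot\lim t^\theta\cdot\mathcal V_i$.

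Let $M\subseteq\Z^j$ be the character lattice of $\TT^j/\mathbb H$, and let $U$ be its span. Then $M=U\cap\Z^j$ and $\theta\perp U$. Since $\mathcal W_i$ is $\mathbb H$-invariant, it has a basis whose elements are each supported in a single coset of $U$.

(ii) We may assume $U\ne0$. Divide each of these basis elements by one of its monomials. We obtain Laurent polynomials on $\TT^j/\mathbb H$ with Newton polytopes in $2Q_i\cap U$. By (F1) and Lemma \ref{lem:degen}, the set where their ideal has threshold at most $j/b$ is finite and nonempty. Now apply Lemma \ref{lem:cover}.

(i) Let $\Phi$ be a coset of $U$, and let $\tau$ be the value of $\langle\theta,\cdot\rangle$ on $\Phi$. If $f\in\mathcal W_i$, then the part of $f$ supported in $\Phi$ also lies in $\mathcal W_i$, so it vanishes at $\one$ by (F1). Thus $1_\Phi$ annihilates $\mathcal W_i$, which means that
\[
w^x1_\Phi(x)\in\lim_{t\to\infty}t^{-\theta}\cdot\mathcal P_i .
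\]
The elements of this limit supported on $\{\langle\theta,x\rangle=\tau\}$ are the restrictions to that level of those $p\in\mathcal P_i$ which vanish on all lower levels. Hence there is $p\in\mathcal P_i$ with
\[
p(x)=w^x1_\Phi(x)\quad\text{for all }x\in A_i\text{ with }\langle\theta,x\rangle\le\tau .
\]
Apply this to $-\Phi$ and replace $x$ by $-x$. Since $A_i=-A_i$, we obtain $p'\in\mathcal P_i$ with
\[
p'(x)=w^{-x}1_\Phi(x)\quad\text{for all }x\in A_i\text{ with }\langle\theta,x\rangle\ge\tau .
\]
Then $pp'=1_\Phi$ on all of $A_i$, and we take the real part. \cvd

We need a version for sets that are not symmetric. A counting argument provides one, at the price of a fraction of the dimension.

\begin{proposition}\label{pro:dich} Let $K_1,\dots,K_n\subseteq\R^j$ be nonempty compact convex sets, let $j,q\in\N$, and put $m:=(180q)^4$. At least one of the following holds:
\begin{itemize}
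\item[\rm(a)] some rational subspace of dimension at most $j/2$ is resolved in degree $8mj$ on every set $2(K_i-K_i)\cap\Z^j$;
\item[\rm(b)] for some $t_i\ge0$ with $\sum t_i=1$, the set $\frac2q\sum t_iK_i$ covers a rational subspace of dimension at least $j/4$.
\end{itemize}
\end{proposition}
\pf Apply Proposition \ref{pro:sym} to $Q_i:=2(K_i-K_i)$ with $b:=4mj$, obtaining $U$ and $(t_i)$. If $\dim U\le j/2$, then (a) holds. Assume $\dim U>j/2$, and put $K:=\sum t_iK_i$ and $D:=K-K$. By (ii), $\frac1m(D\cap U)$ covers $U$. Therefore $D\cap M$ meets every class of $M/mM$, where $M:=U\cap\Z^j$.

We compute volumes in dimension $h:=\dim K\le j$. The average of $\vol(K\cap(2y-K))$ over $y\in K$ is $2^{-h}\vol K$. So for some $y$, the symmetric set $Q:=(K-y)\cap(y-K)$ has at least this volume. The Rogers--Shephard inequality $\vol D\le\binom{2h}{h}\vol K$ \cite{RS57} then gives $\vol D\le8^h\vol Q$. Let $F$ be a maximal subset of $D\cap\Z^j$ in which no two distinct points differ by an element of $Q$. The sets $x+\frac12Q$, $x\in F$, are disjoint, and they lie in $\frac54D$ because $2Q\subseteq D$. Hence
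\begin{equation}\label{eq:net}
|F|\le20^j\qquad\text{and}\qquad D\cap\Z^j\subseteq F+(Q\cap\Z^j).
\end{equation}

Now apply Proposition \ref{pro:sym} to the single set $Q$ with $b:=qj$. We obtain a subspace $V$ that is covered by $\frac2qQ$, and hence by $\frac2qK$. Indicators of distinct cosets are linearly independent, so by (i) at most $\binom{2qj+j}{j}\le(9q)^j$ cosets of $V$ meet $Q\cap\Z^j$. By \eqref{eq:net}, at most $(180q)^j=m^{j/4}$ cosets meet $D\cap\Z^j$.

On the other hand, $M':=M/(M\cap V)$ is free of rank at least $\dim U-\dim V$, and the image of $D\cap M$ meets every class of $M'/mM'$. So at least $m^{\dim U-\dim V}$ cosets of $V$ meet $D\cap\Z^j$. It follows that $\dim V\ge\dim U-j/4>j/4$, and (b) holds. \cvd

\section{Reweighting of measures in groups}

By a measure we mean a nonzero, nonnegative measure with finite support. Barycentres of densities that are sums of squares appear in \cite{Las11}, and reweighting by such densities is used for rounding in \cite{BKS17}.

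\begin{definition}{\rm (Barycentre set)} For a measure $\rho$ on a finite-dimensional real vector space, let
\[
K_k(\rho):=\Big\{\int x\,\sigma(x)\,d\rho(x):\ \sigma\in\Sigma_k,\ \int\sigma\,d\rho=1\Big\}.
\]
\end{definition}

This set is compact and convex, being a linear image of the positive semidefinite operators of trace one on a subspace of $L^2(\rho)$. If $\sigma\in\Sigma_l$ with $\sigma\rho\ne0$, and $\pi$ is an affine map, then
\begin{equation}\label{eq:mono}
K_k(\sigma\rho)\subseteq K_{k+l}(\rho),\qquad K_k(\pi_*\rho)\subseteq\pi K_k(\rho).
\end{equation}
For $k\ge1$, the set $K_k(\rho)$ has the same affine hull as the support of $\rho$. Indeed, if a linear function $\ell$ has positive variance, then the weight $(1+t\ell)^2$ changes its mean for small $t\neq0$.

The next lemma is a Christoffel function argument; compare \cite{LP19}.

\begin{lemma}\label{lem:local} Let $\rho$ be a measure on $\R^j$, $j\ge1$, with support $S$. Let $K\supseteq K_{l+j}(\rho)$ be compact and convex, and put $T:=S\cap(K+\frac12(K-K))$. Then every polynomial of degree at most $l$ that vanishes on $T$ vanishes on $S$.
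\end{lemma}
\pf Suppose that $p$ is a counterexample, scaled so that $\omega:=p^2\rho$ is a probability measure. By \eqref{eq:mono}, $K_j(\omega)\subseteq K$. Let $x$ be in the support of $\omega$. Since $x\notin T$, there is an affine function $\ell$ with $|\ell|\le1$ on $K$ and $\ell(x)>2$. For $0\le i<j$, the identity
\[
2\ell^{2i}(1-\ell^2)=\big(\ell^i(1-\ell)\big)^2(1+\ell)+\big(\ell^i(1+\ell)\big)^2(1-\ell)
\]
shows that $\int\ell^{2i+2}d\omega\le\int\ell^{2i}d\omega$. So $\ell^j$ has norm at most $1$ in $L^2(\omega)$. Let $p_1,\dots,p_n$ be an orthonormal basis of the polynomials of degree at most $j$ in $L^2(\omega)$. By the Cauchy--Schwarz inequality, $4^j<\ell(x)^{2j}\le\sum p_i(x)^2$. Integrating over $x$ gives $4^j<n\le\binom{2j}{j}$, which is false. \cvd

\begin{theorem}\label{thm:body}{\rm (Structure of the barycentre set)} There is an absolute constant $\kappa\in\N$ with the following property. Let $\rho$ be a measure on $\Z^d$ with support $S$, and let $K:=K_{\kappa d}(\rho)$. Then there is a rational subspace $V$ such that $\frac12K$ covers $V$ and $S\subseteq K+V$.
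\end{theorem}
\pf For $n\ge0$ put $q_n:=8(n+1)^2$ and $m_n:=(180q_n)^4$, so that $\sum2/q_n<1/2$. Let
\[
\kappa:=2+\Big\lceil8\sum_{n\ge0}m_n(3/4)^n\Big\rceil .
\]
We construct, for $n=0,1,\dots$, rational subspaces $V\subseteq U$ such that:
\begin{itemize}
\item[(1)] $j:=\dim(U/V)\le(3/4)^nd$;
\item[(2)] $U$ is resolved on $S$ in some degree $u\le8d\sum_{i<n}m_i(3/4)^i$;
\item[(3)] $\varepsilon K$ covers $V$ for some $0\le\varepsilon\le\sum_{i<n}2/q_i$.
\end{itemize}
For $n=0$ take $V=0$ and $U=\R^d$. Suppose that stage $n$ has been reached and $j\ge1$. Put $l:=8m_nj$, and note that $u+l+1+j\le\kappa d$.

Let $\pi:\R^d\to\R^d/V$ be the quotient map, and identify $U/V$ and its lattice with $\R^j$ and $\Z^j$. For each coset $\Phi$ of $U$ that meets $S$, choose $x_\Phi\in S\cap\Phi$ and a polynomial $p_\Phi$ of degree at most $u$ equal to $1_\Phi$ on $S$. Let $\rho_\Phi$, $S_\Phi$ and $K_\Phi$ be the images of $\rho|_\Phi$, $S\cap\Phi$ and $K\cap\Phi$ under $x\mapsto\pi(x-x_\Phi)$. Since $\rho|_\Phi=p_\Phi^2\rho$, the inclusions \eqref{eq:mono} give
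\begin{equation}\label{eq:fibre}
K_{l+1+j}(\rho_\Phi)\subseteq K_\Phi .
\end{equation}
Apply Proposition \ref{pro:dich} to the sets $K_\Phi$ with $q:=q_n$.

Case 1. Alternative (b) holds, with a subspace $V'/V$. A convex combination of the sets $K_\Phi$ lies in a translate of $\pi K$. By Lemma \ref{lem:comp}, $(\varepsilon+2/q_n)K$ covers $V'$. We replace $V$ by $V'$.

Case 2. Alternative (a) holds, with a subspace $U'/V$. Fix $\Phi$ and let $T:=S_\Phi\cap(K_\Phi+\frac12(K_\Phi-K_\Phi))$. By \eqref{eq:fibre} and Lemma \ref{lem:local}, a polynomial of degree at most $l+1$ that vanishes on $T$ vanishes on $S_\Phi$. In particular $T\ne\emptyset$. As $T-T\subseteq2(K_\Phi-K_\Phi)\cap\Z^j$, the subspace $U'/V$ is resolved in degree $l$ on $T$.

For each coset $\Psi$ of $U'/V$ that meets $T$, choose $p_\Psi$ of degree at most $l$ equal to $1_\Psi$ on $T$. The polynomial $1-\sum p_\Psi$ vanishes on $T$, and so does $\ell p_\Psi$ for every affine $\ell$ that vanishes on $\Psi$. All of them therefore vanish on $S_\Phi$. It follows that these cosets cover $S_\Phi$ and that $p_\Psi=1_\Psi$ on $S_\Phi$. Extend $p_\Psi$ to a polynomial of the same degree on $\R^d/V$. The products $p_\Phi(x)\,p_\Psi(\pi(x-x_\Phi))$ then resolve $U'$ on $S$ in degree $u+l$. We replace $U$ by $U'$.

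In both cases (1)--(3) hold for $n+1$, so eventually $U=V$. By (3), $\frac12K$ covers $V$. By (2), every coset $\Phi$ of $V$ that meets $S$ contains a point of $K$, namely the barycentre of $p_\Phi^2\rho$. Thus $S\subseteq K+V$. \cvd

\begin{corollary}\label{cor:body} In Theorem \ref{thm:body}, if $\frac14\co S$ covers $\R^d$, then $\frac34K$ covers $\R^d$.
\end{corollary}
\pf The image of $\frac14K$ in $\R^d/V$ contains that of $\frac14\co S$. Apply Lemma \ref{lem:comp}. \cvd

It remains to arrange the hypothesis of the corollary by one more reweighting, whose degree must depend on $\delta(X)$ and not on the rank. Let $X$ be torsion-free, let $S\subseteq X$ be finite, and let $\lambda:S\to\CC$ be nonzero. Denote by $S_\lambda$ its support, and by $H_\lambda$ the smallest convex subgroup containing $S_\lambda-S_\lambda$. Let $\pi_\lambda:H_\lambda\to\Z^{r_\lambda}$ be the projection given by Lemma \ref{lem:split}.

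\begin{proposition}\label{pro:face} Let $X$ be torsion-free with $\delta:=\delta(X)<\infty$, and let $S\subseteq X$ be finite and nonempty. There is a complex polynomial $\lambda$ of degree at most $4\delta$, not identically zero on $S$, such that $\frac14\co\pi_\lambda(S_\lambda-x_0)$ covers $\R^{r_\lambda}$ for $x_0\in S_\lambda$.
\end{proposition}
\pf Put $b:=4\delta+1$. Let $\mathcal N_i\subseteq\CC^S$ be the annihilator of the polynomials of degree less than $i$, so that $\mathcal N_0=\CC^S$. For a nonzero $\lambda\in\CC^S$, put $e_\lambda:=\delta(H_\lambda)-r_\lambda\ge0$. On $\TT^{r_\lambda}\times\TT^{e_\lambda}$, with coordinates $(z,\one+\zeta)$, let $\mathfrak a_\lambda$ be the ideal generated by
\begin{equation}\label{eq:gen}
\zeta^\alpha\sum_{x\in S_\lambda}f(x)\lambda(x)z^{\pi_\lambda(x-x_0)},\qquad|\alpha|\le b,\quad f\in\mathcal N_{b-|\alpha|}.
\end{equation}
This ideal does not depend on $x_0\in S_\lambda$. The variables $\zeta$ reserve room for homomorphisms to $\Z$ that may appear when the support shrinks; they are absent if $X=\Z^d$.

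Call $\lambda$ admissible if $\lct_\one(\mathfrak a_\lambda)\le1/4$. The constant $1$ is admissible by (F1), since its generators vanish to order at least $b$ in at most $\delta$ variables. Choose an admissible $\lambda$ with minimal support, and write $r,e,\pi$ for $r_\lambda,e_\lambda,\pi_\lambda$. The generators with $\alpha=0$ vanish at $\one$, so $\lambda$ annihilates $\mathcal N_b$. Hence $\lambda$ agrees on $S$ with a polynomial of degree at most $4\delta$. If $r=0$ we are done, so let $r\ge1$.

For a nonzero $\mu$ supported in $S_\lambda$, let $\mathfrak b_\mu$ be the ideal obtained from \eqref{eq:gen} by replacing the factor $\lambda(x)$ with $\mu(x)$, keeping $r,e,\pi$. Let $\TT^r$ act by $(z\cdot\mu)(x)=z^{\pi(x-x_0)}\mu(x)$. Apply Lemma \ref{lem:degen} to the point $[\lambda]$ and the set $\{[\mu]:\lct_\one(\mathfrak b_\mu)\le1/4\}$, which is closed by (F3). From now on, $[\mu]$ denotes the point obtained.

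We claim that $\mu$ is admissible. Take $x_0\in S_\mu$. Regard $E_\lambda:=\Hom(H_\lambda,\Z)\otimes\CC$ as a space of additive functions on $H_\lambda$, and define $E_\mu$ in the same way. In exponential coordinates $\xi\in E_\lambda$, the generators of $\mathfrak b_\mu$ are
\[
\zeta^\alpha\hat f(\xi),\qquad\text{where }\hat f(\xi):=\sum_{x\in S_\mu}f(x)\mu(x)\exp\xi(x-x_0).
\]
They depend only on the restriction of $\xi$ to $H_\mu$. So we may regard $\mathfrak b_\mu$ as an ideal of germs at the origin of $E'\times\CC^e$, where $E'\subseteq E_\mu$ is the space of these restrictions. The dimension $r'$ of $E'$ is the rank of $\pi(H_\mu)$. Thus some surjection $H_\lambda\to\Z^{r-r'}$ vanishes on $H_\mu$. Since it splits, $\delta(H_\mu)+r-r'\le\delta(H_\lambda)$, that is,
\[
(r_\mu-r')+e_\mu\le e .
\]
Choose a complement of $E'$ in $E_\mu$, with coordinates $\eta$. By the last inequality, we can identify $\eta$ and the $e_\mu$ reserve variables of $\mathfrak a_\mu$ with distinct coordinates of $\CC^e$. The value of $\eta$ at $x-x_0$, for $x\in S_\mu$, is $\sum\eta_i\phi_i(x)$, where the $\phi_i$ are polynomials of degree at most one on $X$. A generator of $\mathfrak a_\mu$ therefore has the expansion
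\[
\zeta^\alpha\hat f(\xi+\eta)=\sum_\beta\frac{\zeta^\alpha\eta^\beta}{\beta!}\,\widehat{f\phi^\beta}(\xi),\qquad\xi\in E'.
\]
If $|\alpha|+|\beta|<b$, then $f\phi^\beta\in\mathcal N_{b-|\alpha|-|\beta|}$, so the corresponding term lies in $\mathfrak b_\mu$. The sum of the other terms lies in the ideal generated by the monomials of degree $b$ on $\CC^e$. These monomials belong to $\mathfrak b_\mu$, because $\mathcal N_0$ contains $1_{\{x_0\}}$. Hence $\mathfrak a_\mu\subseteq\mathfrak b_\mu$, and (F1) proves the claim.

By minimality, $S_\mu=S_\lambda$. The set $\pi(S_\lambda-x_0)$ contains $0$ and spans $\R^r$, so $[\mu]$ has finite stabilizer. By Lemma \ref{lem:degen}, the threshold of $\mathfrak b_\mu$ is at most $1/4$ at only finitely many points with $\zeta=0$, one of which is $\one$. The ideal $\mathfrak b_\mu$ has no zeros with $\zeta\ne0$. So Lemma \ref{lem:cover} applies on $\TT^{r+e}$. The Newton polytopes of the generators project into $\co\pi(S_\lambda-x_0)$, and projecting the covering to $\R^r$ gives the assertion. \cvd

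When $\delta(X)<\infty$, we set
\[
k(X):=(\kappa+4)\,\delta(X)+1 .
\]

\begin{theorem}\label{thm:bary}{\rm (Reweighting theorem)} Let $X$ be a commutative group with $\delta(X)<\infty$, and let $\rho$ be a finitely supported measure on $X$. Then there are $\sigma\in\Sigma_{k(X)}$ and $z\in X$ such that
\[
\int\sigma\,d\rho=1\qquad\text{and}\qquad\int\iota x\;\sigma(x)\,d\rho(x)=\iota z .
\]
\end{theorem}
\pf Pushing $\rho$ forward by $\iota$, we may assume that $X$ is torsion-free. Let $\delta:=\delta(X)$, and apply Proposition \ref{pro:face} to the support of $\rho$. After a translation, $x_0=0$. We have $|\lambda|^2\in\Sigma_{4\delta}$, and the support $S_\lambda$ of $\rho':=|\lambda|^2\rho$ affinely spans $H_\lambda\otimes\R$. So $K:=K_{\kappa\delta+1}(\rho')$ has an interior point $y$ in that space. It suffices to show that $K$ meets $H_\lambda$.

Write $H_\lambda=\Z^r\oplus H^0$ and extend $\pi:=\pi_\lambda$ linearly. Since $r\le\delta$, \eqref{eq:mono} gives $\pi K\supseteq K_{\kappa r}(\pi_*\rho')$. By Corollary \ref{cor:body}, $\frac34\pi K$ covers $\R^r$. Hence $\pi(\frac14y+\frac34K)$ contains a point $v\in\Z^r$. The interior of $K$ then meets the fibre $\pi^{-1}(v)$. By Lemma \ref{lem:split}, the points of $H_\lambda$ are dense in this fibre, so one of them lies in $K$. \cvd

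\section{Polynomial separation theorems in groups}

Let $c:=2\kappa+8$, so that $2k(X)+1=c\,\delta(X)+3$.

\begin{theorem}\label{thm:main}{\rm (Separation degree of a group)} For every commutative group $X$,
\[
\delta(X)\le\sep(X)\le c\,\delta(X)+3 .
\]
\end{theorem}
\pf For the upper bound, let $\delta(X)<\infty$. Suppose that two finite sets $A$ and $B$ cannot be strictly separated in degree $2k(X)+1$. By Gordan's theorem, there are nonnegative weights $\rho$ on $A$ and $\rho'$ on $B$, not both zero, such that
\[
\int p\,d\rho=\int p\,d\rho'\qquad\text{whenever }\deg p\le2k(X)+1 .
\]
Taking $p=1$ shows that both are nonzero. Choose $\sigma$ and $z$ for $\rho$ by Theorem \ref{thm:bary}. Taking $p=\sigma$, and $p=\sigma a$ with $a$ additive, shows that $\sigma\rho'$ is also a probability measure with barycentre $\iota z$. By Lemma \ref{lem:jensen}, $z\in\conv A\cap\conv B$.

For the lower bound, let $H\cong\Z^d$, $d\ge1$, be a convex subgroup of $\iota X$. Lift each $v\in\{0,1\}^d\subseteq H$ to a point $x_v\in X$. Let $A$ consist of the $x_v$ with even coordinate sum $|v|$, and $B$ of those with odd sum. If $z\in\conv A$, then $\iota z$ lies in $H$ and in the real hull of the even vertices, so it is an even vertex. The same holds for $B$ and odd vertices, so $\conv A\cap\conv B=\emptyset$. But every polynomial $p$ of degree less than $d$ satisfies
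\begin{equation}\label{eq:parity}
\sum_{v\in\{0,1\}^d}(-1)^{|v|}p(x_v)=0 ,
\end{equation}
so it cannot be positive on $A$ and negative on $B$. \cvd

Together with Remark \ref{rem:rank}, this gives the following.

\begin{corollary} If $X'$ is a semidivisible commutative group, for example $\{0\}$, $\R^n$ or $\Z[\frac12]^n$, then $d\le\sep(\Z^d\times X')\le cd+3$. In particular, $\sep(X')\le3$.
\end{corollary}

\begin{theorem}\label{thm:proper}{\rm (Proper separation of arbitrary convex sets)} Let $X$ be a commutative group of finite rank, and let $C,D\subseteq X$ be nonempty, convex and disjoint. There are polynomials $p_1,\dots,p_n$ of degree at most $c\,\delta(X)+3$ such that:
\begin{itemize}
\item[\rm(i)] $p_1\ge0$ on $C$, $p_1\le0$ on $D$, and $p_1(x)>p_1(y)$ for some $x\in C$ and $y\in D$;
\item[\rm(ii)] the vector $(p_1(x),\dots,p_n(x))$ is lexicographically positive for $x\in C$ and lexicographically negative for $x\in D$.
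\end{itemize}
\end{theorem}
\pf Let $W\subseteq C\cup D$ be nonempty. The restrictions to $W$ of the polynomials of the stated degree form a finite-dimensional space $\mathcal P_W$, on which we fix a norm. For a finite set $F\subseteq W$, consider the unit vectors of $\mathcal P_W$ that are nonnegative on $F\cap C$ and nonpositive on $F\cap D$. They form a compact set, which is nonempty by Theorem \ref{thm:main}. By the finite intersection property, some nonzero element of $\mathcal P_W$ has these signs on all of $W$.

Taking $W=C\cup D$ gives $p_1$ and proves (i). Repeat the argument on $W\cap\{p_1=0\}$, and so on. The dimension of $\mathcal P_W$ drops at each step, so $W$ eventually becomes empty. This proves (ii). \cvd

\begin{remark} In contrast with the two-set theorems of {\rm\cite[Section 5]{LM26}}, Theorem \ref{thm:proper} needs neither divisibility nor convexity of $C-D$. The assumption of finite rank cannot simply be dropped, as a variant of Ritzenthaler's example {\rm\cite[Example 5.1]{LM26}} shows. The group of finitely supported rational sequences has discrete rank $0$. Let $C$ consist of the sequences whose last nonzero entry is positive, and let $D:=-C$. If a polynomial $p$ is nonnegative on $C$ and nonpositive on $D$, then $t\,p(x+te_n)\ge0$ for all $t\in\Q$ whenever $n$ lies beyond the support of $x$. Hence $p=0$.
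\end{remark}

\section{Applications to optimization problems with cone constraints}

Let $X$ and $Y$ be commutative groups with $\delta(X)<\infty$, and let $C\subseteq X$ be convex. Let $\mathcal D\subseteq Y$ be a convex cone, and let $\mathcal D^*$ be the set of additive functions $Y\to\R$ that are nonnegative on $\mathcal D$. We consider the problem of \cite[Section 6]{LM26} on the ground set $C$:
\[
\text{(OP)}\qquad\min f(x)\quad\text{subject to}\quad x\in C,\ g(x)\in\mathcal D .
\]
Throughout this section we assume that $f:C\to\R$ is convex and that $a\circ g$ is concave for every $a\in\mathcal D^*$. We also assume that $\mathcal D$ is closed, in the sense that
\[
\mathcal D=\{y\in Y:a(y)\ge0\text{ for all }a\in\mathcal D^*\}.
\]
Every closed convex cone in $\R^m$ has this property.

\begin{definition}{\rm (Lagrangian of order $k$)} A Lagrangian of order $k$ for {\rm(OP)} is a function
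\[
L(x):=f(x)-\sum_{i=1}^n\frac{\sigma_i(x)}{\sigma_0(x)}\,a_i(g(x)),\qquad x\in C,
\]
where $a_i\in\mathcal D^*$, $\sigma_0,\dots,\sigma_n\in\Sigma_k$, and $\sigma_0>0$ on $X$.
\end{definition}

Order $0$ gives the classical Lagrangian. For every order, $L\le f$ on the feasible set.

\begin{theorem}\label{thm:dual}{\rm (Optimality condition and duality)} Under the assumptions above, the following hold.
\begin{itemize}
\item[\rm(i)] A feasible point $\bar x$ is optimal if and only if, for every $t<f(\bar x)$ and every finite $S\subseteq C$, some Lagrangian $L$ of order $k(X)$ satisfies $L>t$ on $S$.
\item[\rm(ii)] If $C$ is finite and {\rm(OP)} is feasible, then the optimal value equals $\sup_L\min_{x\in C}L(x)$, where $L$ ranges over the Lagrangians of order $k(X)$.
\end{itemize}
\end{theorem}
\pf (i) Sufficiency. Take $S=\{x\}$ with $x$ feasible. Then $f(x)\ge L(x)>t$ for every $t<f(\bar x)$.

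Necessity. Fix $t<f(\bar x)$ and $S$. The functions $\sigma_0(f-t)-\sum\sigma_i\,(a_i\circ g)$, with all $\sigma_i\in\Sigma_{k(X)}$ and $a_i\in\mathcal D^*$, form a convex cone in $\R^S$. Suppose that none of them is positive on $S$. Separating this cone from the open positive orthant gives a measure $\rho$ on $S$ such that
\[
\int\sigma\,(f-t)\,d\rho\le0\quad\text{and}\quad\int\sigma\,(a\circ g)\,d\rho\ge0\qquad\text{for all }\sigma\in\Sigma_{k(X)},\ a\in\mathcal D^* .
\]
Choose $\sigma$ and $z$ by Theorem \ref{thm:bary}. Lemma \ref{lem:jensen} gives $z\in C$, $f(z)\le t$, and $a(g(z))\ge0$ for all $a\in\mathcal D^*$. So $z$ is feasible, which contradicts the optimality of $\bar x$. Hence one of the functions is positive on $S$. It remains so if we add a small positive constant to $\sigma_0$, and dividing by $\sigma_0$ gives $L>t$ on $S$.

(ii) Apply (i) with $S=C$, and use $L\le f$ on the feasible set. \cvd

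The next example shows that, for $X=\Z^d$, order less than $d$ can leave a duality gap.

\begin{example}\label{ex:gap}{\rm Let $C:=\{0,1\}^d$. For $v\in C$, let $h_v$ be the affine function that agrees on $C$ with the Hamming distance to $v$. By \eqref{eq:parity}, a polynomial $p$ of degree less than $d$ cannot be nonzero at exactly one point of $C$. By compactness, there is $\eta\in(0,1]$ such that $\sum_Cp^2h_v\ge\eta\sum_Cp^2$ for all such $p$ and all $v$.

Minimize $-h_0$ on $C$ subject to $h_v-\eta\ge0$ for all $v\ne0$. The only feasible point is $0$, so the optimal value is $0$. A Lagrangian of order less than $d$ satisfies $\sum_C\sigma_0(L+\eta)\le0$ by the choice of $\eta$. Hence $\min_CL\le-\eta$.}
\end{example}

\section{Conclusions}

The degree needed to separate finite sets with disjoint convex hulls in a commutative group is, up to absolute constants, the discrete rank of the group. In finite rank the same degree separates arbitrary disjoint convex sets properly. It also suffices for exact Lagrangian duality of convex problems with closed cone constraints on finite ground sets. The constant $c$ given by the proof is very large, and we have not tried to optimize it. The exact value of $\sep(\Z^d)$ remains open; we know of no example in which it exceeds $d$.

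\end{document}
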